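# Optimal non-linear estimation for continuous fields of measurements, and a non-linear Nyquist relation

Claude

*Autonomous unpublished manuscript*

## Summary

We study the estimation of a functional of a field on a closed surface, from non-linear differential or pseudodifferential observation equations with white noise. The noise level ε tends to zero, and the field lies in a small Hölder ball, of exponent s, around a smooth reference field.

For continuous measurements the exact minimax variance is found, under constant rank and ellipticity hypotheses, whenever 1/s is not an integer. The linearized theory is exact for s > 1/2. Below this value the weights must also satisfy conditions of compensated compactness.

For a periodic plane gradient, observed together with non-linear functions of it up to frequency 1/h, we solve the same problem with ε = h^ν, ν ≥ 1. Here we assume constant ranks, a non-critical ν, and analyticity if ν > 1+2s. The variance is governed by the exponents

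$$\nu_{jl}=(1-s)^l\,js+[1-(1-s)^l]\,(1+2s),\qquad j\ge2,\ l\ge0 .$$

In a polynomial example the threshold for root-N estimation from N data is s = 2−√3. Applications to the gravimetric boundary value problem are given.

## 1. Introduction

We first recall the linear scheme, and then explain what a non-linearity adds to it.

Suppose that the field Ax is observed with white noise of level ε, and that ⟨g,x⟩ is wanted. The integral of a weight f against the data is unbiased when A\*f = g, and its variance is ε²‖f‖². The best weight therefore solves

$$\|f\|^2=\min,\qquad A^*f=g. \tag{1.1}$$

This is the theory of Sansò and Sona (1995), which builds on Sansò (1988). They give an inequality of Nyquist type for deciding when discrete data can be treated as a continuum. They leave open the non-linear theory, and in particular the sense in which a linearized problem approximates the true one.

The new difficulty is that an oscillation too fine to be detected still changes the local mean of a non-linear observable. Its moments act as additional unknowns. However, a gradient cannot oscillate arbitrarily. Certain quadratic expressions, the null forms, average to zero, and the observations can still be used along these.

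Our two results make this exact.

- **Theorem 3.1** concerns continuous measurements. For 1/(k+1) < s < 1/k, under hypotheses (R1) and (R2) below, the optimal variance is obtained by adding to (1.1) one condition for each order 2,…,k. The second order condition is required only modulo null forms.
- **Theorem 4.1** concerns a gradient field observed with finite resolution. Here the coefficient of a null form cannot follow a rough field freely. Under the rank and analyticity hypotheses stated there, this produces further conditions, which enter at the exponents ν_{jl}. Example 5.3 shows that infinitely many of these thresholds really occur.

The closest earlier work concerns non-linear functionals of a directly observed signal or density (Ibragimov, Nemirovski and Khasminskii 1986; Bickel and Ritov 1988; Birgé and Massart 1995; Robins et al. 2008). The threshold d/4, which is our 1/2, comes from there. Ritov and Bickel (1990) showed that information bounds can be unattainable. General bias corrections in Banach spaces are given by Koltchinskii and Zhilova (2021) and Chang and Kuchibhotla (2026).

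For non-linear inverse problems, Monard, Nickl and Paternain (2021) attain the linearized bound at high smoothness, and Nickl and Paternain (2022) study when that bound is finite. To our knowledge, the exact variance that replaces it for rough fields has not been determined, and the exponents ν_{jl} have not appeared.

Higher order conditions on an estimator go back to Bhattacharyya (1946); see also Mackey, Syrgkanis and Zadik (2018). Imposed pointwise, without regard to the differential structure, they give the wrong answer here (Examples 5.2 and 5.3). Null forms come from the theory of Tartar (1979) and Murat (1981); see Guerra and Raiţă (2022). Other borrowed devices are credited where they are used.

## 2. Measurements, null forms and two general principles

Let Σ be a closed connected Riemannian surface, and let x: Σ → ℝᵖ be the unknown. Put u = Lx, with values in ℝ^q, where L is a real classical pseudodifferential operator of order zero. We assume throughout that:

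- its principal symbol σ(t,ξ) is real analytic in ξ ≠ 0;
- the space U(t) ⊂ ℝ^q spanned by the real and imaginary parts of the columns of σ(t,ξ), ξ ≠ 0, has constant dimension.

After a change of unknown by a power of 1−Δ, u can be the list of all derivatives of a field up to a given order. It can also be the boundary gradient of a harmonic potential.

The observations and the quantity to be estimated are

$$dY=y(x)\,dt+\varepsilon\,dW,\qquad y(x)=F(t,u(t)),\qquad \theta(x)=\int_\Sigma G(t,u(t))\,dt. \tag{2.1}$$

Here W is a vector of n independent Wiener measures. Smooth positive measurement densities can be absorbed in F.

We fix a smooth reference field x°, with u° = Lx° and y° = y(x°). The functions F and G are smooth near the graph of u°. We write D for differentiation in u, and put

$$A[x]=DF(\cdot,u)L,\qquad g[x]=L^*DG(\cdot,u),\qquad A=A[x^\circ],\qquad g=g[x^\circ].$$

The L² norm is ‖·‖, other Lebesgue norms carry an index, and |·|_s is the Hölder norm. For 0 < s < 1 and small r define

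$$R(\varepsilon,r)=\inf_{\hat\theta}\ \sup_{|x-x^\circ|_s\le r}E\{(\hat\theta-\theta(x))^2\}, \tag{2.2}$$

where the infimum is over all estimators. We say that **the optimal variance is V** if the lower and upper limits of ε⁻²R(ε,r), as ε → 0, both tend to V as r → 0.

Let S_h = χ(h√−Δ), where χ is smooth, 0 ≤ χ ≤ 1, χ = 1 on [0,1] and χ = 0 on [2,∞). Operators of order zero are bounded on Sobolev spaces and on Hölder spaces of non-integer exponent (Taylor 1991). For 0 < α < s we use the standard estimates

$$\begin{gathered}|S_hv|_{i+\alpha}\lesssim h^{-i}|v|_\alpha,\qquad |v-S_hv|_\alpha\lesssim h^{s-\alpha}|v|_s,\qquad |S_hv|_\alpha\lesssim h^{-2}\|v\|,\\ \|v-S_hv\|_\infty+h\|\nabla S_hv\|_\infty\lesssim h^s|v|_s,\qquad E|S_hW|_\alpha^m\lesssim h^{-(1+2\alpha)m}.\end{gathered} \tag{2.3}$$

The last follows from the local Weyl bound and Sobolev embedding. A quantity is called *negligible* if it is O(εᵐ) for every m.

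A symmetric matrix H is a **null form at t** if σ(t,ξ)\*Hσ(t,ξ) = 0 for all ξ ≠ 0. The next lemma is a case of the Murat–Tartar conditions. In it t is frozen, and σ(t,D) is a Fourier multiplier on ℝ².

**Lemma 2.1.** *Let H be a symmetric j-linear form. Suppose that ∫H[(σ(t,D)ψ)^j] = 0 for all real ψ with Fourier transform in C_c^∞(ℝ²∖0). If j = 2, then H is a null form. If j ≥ 3, then H vanishes on U(t).*

*Proof.* Polarization and Fourier transformation give

$$H[\sigma(t,\xi_1)a_1,\dots,\sigma(t,\xi_j)a_j]=0$$

whenever the ξ_i are non-zero and have sum zero. For j = 2 this is the assertion.

For j ≥ 3, homogeneity gives the identity for all unit vectors ξ_i whose convex hull has 0 in its interior. These form a non-empty open subset of (S¹)^j. By analyticity the identity holds everywhere. ∎

Both lower bounds will be reduced to the following lemma.

**Lemma 2.2.** *Suppose that for |τ| ≤ K there are priors on the ball in (2.2), depending on ε, with the following properties, uniformly in τ.*

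- *θ(x) = θ_ε + ετθ̇ + o(ε) in mean square, where θ_ε and θ̇ are numbers independent of τ and θ̇ is fixed.*
- *The law of the data is within o(1), in total variation, of a smooth family whose Fisher information is at most I + o(1).*

*Then liminf ε⁻²R ≥ θ̇²/(I + π²/K²).*

*Proof.* Truncate (θ̂−θ_ε)/ε to the interval [−K|θ̇|, K|θ̇|]. This does not increase its distance from τθ̇. The loss is now bounded, so we may pass to the smooth family. The stated bound is the van Trees inequality for the prior density K⁻¹cos²(πτ/2K) (Gill and Levit 1995). ∎

Both upper bounds use an expansion about a preliminary estimate. The next lemma removes the effect of the noise in that estimate. It combines noise splitting (Nemirovski 2000) with extrapolation to zero noise (Cook and Stefanski 1994).

Fix 0 < α < s and a scale b = b(ε) ≤ 1 such that εb^{−1−2α} is bounded by a positive power of ε. Put z_x = S_b(y(x)−y°). Then |z_x|_α ≤ C₀r on the ball in (2.2).

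**Lemma 2.3.** *For |z|_α ≤ (C₀+1)r let*

$$T_z(y)=a_z+\langle f_z,y\rangle+\langle y,M_zy\rangle$$

*depend continuously on z, with M_z symmetric and of finite rank. Suppose that for small ε, uniformly in z and in y = y(x) with x in the ball:*

1. *z ↦ T_z(y) is smooth on C^α, its derivatives of each order are bounded independently of ε, and |∂_zT_z(y)ζ| ≤ Cr‖ζ‖;*
2. *‖f_z + 2M_zy − f°‖ ≤ Cr and ‖M_z‖_HS = o(1/ε);*
3. *T_{z_x}(y) = θ(x) + o(ε).*

*If f° and C do not depend on r or ε, then limsup ε⁻²R ≤ ‖f°‖² + O(r).*

*Proof.* Take auxiliary independent white noises W′ and W″. The fields

$$Y_1=Y+\varepsilon r^{-1/2}W',\qquad Y_2=Y-\varepsilon r^{1/2}W'$$

are independent. Their noise variances are ε₁² = ε²(1+1/r) and ε₂² = ε²(1+r).

For i = 1,…,J let z_i be the radial retraction of S_b(Y₁ + ε₁√(i−1) W″ − y°) onto the ball |z|_α ≤ (C₀+1)r. Before retraction it has the law of z_x + √i ξ, where ξ = ε₁S_bW. Choose γ_i with Σγ_i = 1 and Σγ_i i^m = 0 for 1 ≤ m < J, and put

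$$\hat\theta=\sum_i\gamma_i\{T_{z_i}(Y_2)-\varepsilon_2^2\operatorname{Tr}M_{z_i}\}.$$

Given the z_i, this has mean Σγ_iT_{z_i}(y) and variance

$$\varepsilon_2^2\Big\|\sum\gamma_i(f_{z_i}+2M_{z_i}y)\Big\|^2+2\varepsilon_2^4\Big\|\sum\gamma_iM_{z_i}\Big\|_{HS}^2\le\varepsilon^2(\|f^\circ\|^2+O(r)+o(1)).$$

By (2.3) the retraction acts with negligible probability. Even then the L² gradient of the retracted function is O(b⁻²). The Gaussian Poincaré inequality and condition 1 thus give

$$\operatorname{Var}T_{z_i}(y)\lesssim r^2\varepsilon_1^2+o(\varepsilon^2)=O(r\varepsilon^2).$$

Finally expand T_{z_i}(y) about z_x to order 2J−1. Odd terms have mean zero, and the γ_i cancel the means of the even terms of positive order. The remainder has mean O(E|ξ|_α^{2J}), which is o(ε) for a large J independent of r. By condition 3 the bias is o(ε). Averaging over W′ and W″ removes the randomization without increasing the risk. ∎

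## 3. Optimal estimation for continuous fields

Which weights remain usable when the field is rough? We call f ∈ L²(Σ,ℝⁿ) **admissible of order k** if A\*f = g and, at (t,u°(t)) for almost every t,

$$\begin{cases}f(t)\cdot D^2F-D^2G\ \text{ is a null form at }t&(\text{if }k\ge2),\\ f(t)\cdot D^jF-D^jG\ \text{ vanishes on }U(t)&(3\le j\le k).\end{cases} \tag{3.1}$$

Let V_k be the minimum of ‖f‖² over these weights, with V_k = ∞ if there are none. Thus V₁ is the value of (1.1).

Attainment of V_k will be proved under two hypotheses, both for (t,u) near the graph of u°.

**(R1)** The system (3.1), written at (t,u) for a vector f ∈ ℝⁿ, has a non-empty solution set of constant dimension.

**(R2)** There is a smooth matrix Π(t,u) with ΠD^jF = 0 for 2 ≤ j ≤ k, such that Π(·,u°)A has injective principal symbol and trivial kernel.

For k = 1 these ask only that the linearized problem be elliptic and of full rank. Hypothesis (R2) holds for every k if the observations include a linear subsystem with those two properties.

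**Theorem 3.1.** *Let k ≥ 1 and 0 < s < 1/k. For every small r > 0,*

$$\liminf_{\varepsilon\to0}\varepsilon^{-2}R(\varepsilon,r)\ge V_k .$$

*If moreover s > 1/(k+1) and (R1), (R2) hold, the optimal variance is V_k.*

**Remark 3.1.** The minimizer in (1.1) is unique. Under the hypotheses of the second assertion, linearized error propagation is therefore exact if and only if that minimizer satisfies (3.1).

### Proof of the lower bound

*Duality.* Cover Σ, up to a null set, by finitely many disjoint coordinate patches in which dt is Lebesgue measure. For 2 ≤ j ≤ k and ψ as in Lemma 2.1, put

$$F_{j\psi}(t)=\int_{\mathbb R^2}D^jF(t,u^\circ(t))[(\sigma(t,D)\psi)^j],$$

and define G_{jψ} in the same way. Consider the linear space of pairs

$$\dot y=Aw+\sum_\iota a_\iota F_{j_\iota\psi_\iota},\qquad \dot\theta=\langle g,w\rangle+\sum_\iota\int a_\iota G_{j_\iota\psi_\iota}. \tag{3.2}$$

The sums are finite, w is smooth, and each a_ι is smooth with compact support in a patch.

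We shall verify the hypotheses of Lemma 2.2 with I = ‖ẏ‖², for every pair and every K. This suffices. Indeed, if the lower limit V is finite, it follows that θ̇² ≤ V‖ẏ‖². The Riesz theorem then gives f with ‖f‖² ≤ V and ⟨f,ẏ⟩ = θ̇ for all pairs. Lemma 2.1, applied through a countable dense set of ψ, shows that f is admissible.

*The priors.* We use amplitudes with matching moments, as in Lepski, Nemirovski and Spokoiny (1999), attached to randomly placed wave packets. For small η > 0 put

$$h=\varepsilon^{1+\eta},\qquad \ell=\varepsilon^{1+2\eta},\qquad \delta=\varepsilon^\eta\ell^s .$$

Take the squares Q of a grid of side h that meet the supports of the a_ι. Let Q′ be Q with a margin of width √(hℓ) removed.

For z ∈ Q′ let ψ_{ιz}(t) = ψ_ι((t−z)/ℓ), multiplied by a fixed cutoff of the patch that equals one near all its squares. Insert the symbol of L in the Fourier integral of ψ_{ιz} and integrate by parts. For every m this gives

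$$v_{\iota z}(t):=L\psi_{\iota z}(t)=(\sigma(z,D)\psi_\iota)\Big(\frac{t-z}{\ell}\Big)+O\Big(\ell\,\Big(1+\frac{|t-z|}{\ell}\Big)^{-m}\Big) \tag{3.3}$$

in the patch, and a negligible function outside it. In particular v_{ιz} is negligible outside Q.

Independently in each square, draw (ι,ζ,z), with ζ ∈ {0,…,k} and z ∈ Q′, from the law π_τ = π₀ + τρ. Here π₀ is uniform and

$$\rho(\iota,d\zeta,dz)=\varepsilon\,\ell^{-2}\delta^{-j_\iota}a_\iota(z)\,\Delta_{j_\iota}(d\zeta)\,dz .$$

The signed measure Δ_j takes the j-th forward difference at zero. It has mass zero, and |∫φ dΔ_j| ≤ sup_{[0,j]}|φ^{(j)}|, also for Banach valued φ.

The density of ρ with respect to π₀ is O(εh²ℓ⁻²δ⁻ᵏ). Since ks < 1, this tends to zero for small η. Hence π_τ is a probability for |τ| ≤ K. Put

$$x=x^\circ+\varepsilon\tau w+\delta\sum_Q\zeta_Q\,\psi_{\iota_Qz_Q}.$$

Then |x−x°|_s ≲ ε + δℓ⁻ˢ → 0. Uniformly on Σ,

$$y(x)=y^\circ+\varepsilon\tau Aw+\varepsilon\sum_Q\mu_Q+o(\varepsilon),\qquad \mu_Q=\varepsilon^{-1}1_Q\{F(\cdot,u^\circ+\delta\zeta v_{\iota z})-y^\circ\}. \tag{3.4}$$

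Dropping the o(ε) term changes the law by o(1) in total variation, and makes the squares independent.

Let m_Q = ∫μ_Q dρ. Taylor's formula gives, on Q,

$$m_Q(t)=\sum_\iota\ell^{-2}\int_{Q'}a_\iota(z)\{D^{j_\iota}F[v_{\iota z}(t)^{j_\iota}]+O(\delta|v_{\iota z}(t)|^{j_\iota+1})\}\,dz .$$

By (3.3) this is bounded. It approaches Σa_ιF_{j_ιψ_ι} uniformly at distance at least 2√(hℓ) from ∂Q. Thus Aw + Σm_Q → ẏ in L².

The same computation for G shows that the prior mean of θ(x) is θ_ε + ετθ̇ + o(ε). Up to o(ε), its fluctuation is a sum of O(h⁻²) independent terms of size O(δℓ²). The variance of this sum is o(ε²).

*The information.* Fix Q and put e = 1_Q Aw. Let Z be a white noise on Q, and let 𝓔(μ) = exp(⟨μ,Z⟩ − ‖μ‖²/2). Differentiating the likelihood shows that the information in Q is E{𝒩²/𝒟}, where

$$\mathcal D=\int\mathcal E(\mu_Q)\,d\pi_\tau,\qquad \mathcal N=\int\mathcal E(\mu_Q)\,d\rho+\int\langle e,Z-\mu_Q\rangle\,\mathcal E(\mu_Q)\,d\pi_\tau .$$

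With κ = ℓ/ε → 0 we have ‖μ_Q‖ ≲ κδ, and ‖∂_ζ^iμ_Q‖ ≲ κδ^i for i ≥ 1.

The map μ ↦ 𝓔(μ) − 1 − ⟨μ,Z⟩ takes the unit ball of L²(Q) into the random variables with four moments. It has bounded derivatives of every order, and its first derivative is O(‖μ‖). Its j-th derivative along ζ is therefore O(κ²δ^j). Its integral against ρ is O(εh²ℓ⁻²κ²) = O(h²/ε) = o(h).

Since ‖e‖ + ‖m_Q‖ ≲ h, we obtain

$$\mathcal N=\langle e+m_Q,Z\rangle+o(h)\quad\text{in }L^4 .$$

Jensen's inequality gives

$$1/\mathcal D\le\exp\Big(-\Big\langle\int\mu_Q\,d\pi_\tau,Z\Big\rangle+\tfrac12\sup\|\mu_Q\|^2\Big),$$

and the right side is 1 + o(1) in mean square. So the information in Q is at most ‖e+m_Q‖² + o(h²). Outside the squares the model is a Gaussian shift in the direction Aw. The total is at most ‖ẏ‖² + o(1), as required. ∎

### Proof of the upper bound

For small η > 0 put

$$\alpha=\eta/4,\qquad b=\varepsilon^{1-\eta},\qquad h=\varepsilon^{1-2\eta},\qquad \delta=h^{s-\alpha},\qquad \lambda=\varepsilon^{2/\alpha}.$$

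We choose η so small that δ^{k+1} + hδ³ = o(ε). The scale b is allowed in Lemma 2.3.

*The weights.* Write Π° = Π(·,u°). By (R2) and elliptic theory, Π°A has a left inverse B₀ of order zero. For x near x° in C^α define

$$B[x]=(B_0\,\Pi(\cdot,u)A[x])^{-1}B_0\,\Pi(\cdot,u).$$

The inverse is a Neumann series, on C^α and on L². Taylor's formula in the algebra C^α gives

$$B[\bar x]\,(y(x)-y(\bar x))=x-\bar x+O(|x-\bar x|_\alpha^{k+1})\quad\text{in }C^\alpha. \tag{3.5}$$

By (R1) the solution sets of (3.1) form a smooth affine bundle. Let f^♭ be a smooth section over the graph of u°. Let φ(t,u) be the projection of f^♭(t) on the solution set at (t,u), and put

$$f[x]=\varphi(\cdot,u)+B[x]^*\big(g[x]-A[x]^*\varphi(\cdot,u)\big).$$

Then A[x]\*f[x] = g[x]. The second term takes values in the range of Πᵀ, so it annihilates D²F,…,DᵏF. Thus f° = f[x°] is admissible. By taking f^♭ close in L² to the optimal weight, we make ‖f°‖² as close to V_k as we wish.

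*The preliminary estimate.* The implicit function theorem defines X(z), for small z in C^α, by

$$B_0\Pi^\circ\big(y(X(z))-y^\circ-z\big)=0,\qquad X(0)=x^\circ .$$

It satisfies X(y(x)−y°) = x. Put

$$x_1=x^\circ+S_h(X(z)-x^\circ),\qquad \bar x=x_1+S_hB[x_1](y^\circ+z-y(x_1)),\qquad \bar u=L\bar x .$$

For all z in the ball of Lemma 2.3 we have |x̄−x°|_α ≲ r and ‖∇ū‖_∞ ≲ 1/h.

When z = z_x, (2.3) gives |x−x₁|_α ≲ δ. Then (3.5) gives

$$x-\bar x=(I-S_h)(x-x_1)+O(\delta^{k+1})+S_hB[x_1](I-S_b)(y(x)-y^\circ).$$

To bound the last term use the norm ‖(1−h²Δ)^{−m/2}v‖, with a fixed integer m ≥ 4/η. Operators of order zero are bounded in this norm, uniformly in h. Multiplication by a function a has norm ≲ max_{i≤m} h^i‖∇^ia‖_∞. Both facts follow by duality from the corresponding facts for the norm ‖v‖ + hᵐ‖v‖_{Hᵐ}.

Since h^i‖∇^iL(x₁−x°)‖_∞ ≲ r, the Neumann series for B[x₁] converges in this norm for small r. The last term is therefore O(h⁻²(b/h)ᵐ) = O(ε²) in C^α. We conclude that, for z = z_x,

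$$|x-\bar x|_\alpha\lesssim\delta,\qquad \|x-\bar x\|_{H^{-1}}\lesssim h\delta+\delta^{k+1}+\varepsilon^2. \tag{3.6}$$

*The expansion.* Put H(t,u) = φ(t,u)·D²F(t,u) − D²G(t,u) if k ≥ 2, and H = 0 if k = 1. Define

$$\begin{gathered}T_z(y)=\theta(\bar x)+\langle f[\bar x],y-y(\bar x)\rangle-\tfrac12\int H(t,\bar u)[e,e]\,dt,\\ e=LS_\lambda B[\bar x](y-y(\bar x)).\end{gathered} \tag{3.7}$$

In Lemma 2.3 the last term produces a double Wiener–Itô integral. We check the three conditions of that lemma.

*Condition 1.* All the maps above are smooth on C^α, with bounds independent of ε. Their first derivatives are also bounded on L². Indeed, each is a sum of compositions of L² bounded operators and multiplications by bounded functions.

When we differentiate (3.7), the derivatives of θ(x̄) and of y(x̄) in the linear term cancel, because A[x̄]\*f[x̄] = g[x̄]. Every other term contains a factor y−y(x̄) or e. Both are O(r) in C^α. This proves condition 1, and the same bounds prove the first half of condition 2.

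*Condition 2.* We claim that

$$\|L^*H(\cdot,\bar u)L\|_{L^2\to H^1}\lesssim 1/h. \tag{3.8}$$

Cut off H(t,u°(t)+v) to small v and expand it in a Fourier series in v. This gives

$$H(t,\bar u)=\sum_m c_m(t)H_m(t),\qquad c_m=e^{im\cdot(\bar u-u^\circ)} .$$

The H_m are smooth, satisfy σ\*H_mσ = 0, and decrease rapidly with all their derivatives. Write

$$L^*c_mH_mL=[L^*,c_m]H_mL+c_mL^*H_mL .$$

The operator L\*H_mL has order −1. Calderón's commutator theorem states that ‖[L\*,c]‖_{L²→H¹} ≲ ‖c‖_Lip for operators of order zero (Calderón 1965; Taylor 1991). Summing over m gives (3.8).

On a surface, Weyl's law gives ‖S_λ(1−Δ)^{−1/2}‖²_HS ≲ log(1/λ). Hence

$$\|M_z\|_{HS}\lesssim h^{-1}\sqrt{\log(1/\varepsilon)}=o(1/\varepsilon).$$

*Condition 3.* Let z = z_x and w = x−x̄. Expand F and G about ū in T_z(y(x)) − θ(x).

- The first order terms cancel.
- If k ≥ 2, the second order term is ½∫H[Lw,Lw]. By (3.5), ‖e−Lw‖ ≲ δ^{k+1} + λ^α. So the last term of (3.7) cancels it up to o(ε).
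- Let P(t) be the projection on U(t). By (3.1) the terms of orders 3,…,k are O(δ²‖(I−P)Lw‖). The operator (I−P)L has order −1, so they are o(ε) by (3.6).
- The remainder is O(δ^{k+1}) = o(ε).

Lemma 2.3 now completes the proof. ∎

## 4. Finite resolution: a non-linear Nyquist relation

The quadratic term in (3.7) uses frequencies at which the noise is far larger than the signal. What happens if these frequencies have not been recorded?

Let Σ = ℝ²/ℤ² and u = ∇x, with x periodic and ℝᵖ valued. We observe

$$y=(u,\ F(t,u))$$

with white noise of level ε, but only its Fourier components with √−Δ ≤ 1/h. We put ε = h^ν with ν ≥ 1. There are N ≍ h⁻² data, and ν = 1 is the usual scaling ε ≍ N^{−1/2}.

The functional θ is as before. The ball in (2.2) is now |u−u°|_s ≤ r, and P denotes the orthogonal projection on gradient fields.

The null forms of the gradient are the combinations c·Ω(u) of its 2×2 minors. With ∇^⊥ = (∂₂,−∂₁), these are

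$$\Omega_{ab}(\nabla x)=\operatorname{div}(x_a\nabla^\perp x_b),\qquad a<b. \tag{4.1}$$

Let k be the largest integer with ks < ν. For j ≥ 2 define the affine spaces

$$\begin{aligned}E_j(t,u)&=\{(f,c):\ D^i(f\cdot F-G-c\cdot\Omega)(t,u)=0,\ \ 2\le i\le j\},\\ C_j(t,u)&=\{c:\ (f,c)\in E_j(t,u)\text{ for some }f\}.\end{aligned}$$

**(N1)** For 2 ≤ j ≤ k, the spaces E_j and C_j are non-empty and of constant dimension near the graph of u°.

Under (N1) the function Φ_j(t,u,c) = c − proj_{C_j(t,u)}c is smooth, and affine in c. Put

$$C_{jl}(t,u)=\{c:\ D^i\Phi_j(t,u,c)=0,\ \ 0\le i\le l\}.$$

Thus c ∈ C_{jl}(t,u) means that the *fixed* vector c stays within O(|v|^{l+1}) of C_j(t,u+v).

Define

$$\boxed{\ \nu_{jl}=1+2s-(1-s)^l\,(1+2s-js)\ },\qquad j\ge2,\ l\ge0. \tag{4.2}$$

We call (j,l) **active** if j ≤ k and ν_{jl} < ν. We call ν **critical** if it equals 1+2s or some ν_{jl}. For ν < 1+2s there are finitely many active pairs. For ν > 1+2s every pair with j ≤ k is active.

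A pair of L² fields (f,c) is **admissible** if, at (t,u°(t)) for almost every t,

$$(f,c)\in E_k,\qquad c\in C_{jl}\ \text{ for all active }(j,l), \tag{4.3}$$

and if, when ν > 1+2s, the field c is constant. For k = 1 there is no condition. Put

$$V(s,\nu)=\inf_{(f,c)\ \rm admissible}\ \|f\|^2+\|P(DG-DF^{T}f)\|^2, \tag{4.4}$$

with the derivatives taken at u°, and with inf ∅ = ∞.

**(N2)** For each μ < ν, the intersection of the C_{jl} over the active pairs with ν_{jl} ≤ μ is non-empty and of constant dimension near the graph of u°.

**Theorem 4.1.** *Let 0 < s < 1, let ν ≥ 1 be non-critical, and assume (N1). For every small r > 0,*

$$\liminf_{\varepsilon\to0}\varepsilon^{-2}R(\varepsilon,r)\ge V(s,\nu).$$

*The optimal variance equals V(s,ν) in each of the following cases:*

- *ν < 1+2s and (N2) holds;*
- *ν > 1+2s and F, G are real analytic in u.*

We shall use two elementary facts about a smooth affine system whose solution set is non-empty and of constant dimension. The displacement from the solution set is a smooth matrix times the residual of the system. Any smooth affine function that vanishes on the solution set is a smooth matrix times that displacement.

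### Proof of the upper bound

The coefficient c must stay close to spaces that move with u, while its gradient must remain small. We achieve this by projecting it successively at finer scales.

Suppose first that k ≥ 2 and ν < 1+2s. Choose ν′ > ν with no critical value in [ν,ν′]. Put h̄ = h^{1−η}, with η so small that h̄^{ν′} = o(ε). We apply Lemma 2.3 with b = h̄/2 and α = η/4.

Put β_{jl} = 1+2s−ν_{jl}, so that β_{j,l+1} = (1−s)β_{jl}. List the distinct values for active pairs as β₁ < … < β_I = 1. Put

$$\beta_0=1+2s-\nu',\qquad h_i=\bar h^{\beta_i},\qquad \Lambda=1/h_0,\qquad \mathcal K_i=\bigcap_{\beta_{jl}\ge\beta_i}C_{jl}\quad(i\ge1).$$

Then 0 < β₀ < β₁ and 𝒦₁ ⊂ … ⊂ 𝒦_I. Let Ψ_i(t,u,c) = c − proj_{𝒦_i(t,u)}c.

By (N2), Ψ_i is a smooth combination of the D^lΦ_j with β_{jl} ≥ β_i. Differentiating this representation gives the following alternative, for bounded c:

$$\begin{cases}|D\Psi_i|\lesssim|\Psi_{i'}|&\text{if }(1-s)\beta_i=\beta_{i'}\text{ for some }i'\ge1,\\ |D\Psi_i|\lesssim1\le\Lambda h_i^{1-s}&\text{otherwise.}\end{cases} \tag{4.5}$$

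Choose a smooth admissible pair (f^♭,c₀) that nearly attains (4.4). It is obtained by smoothing an admissible pair, projecting c on 𝒦₁, and projecting f on the corresponding fibre of E_k.

Let z′ be the block of z that corresponds to the observation of u. Define

$$u_i=u^\circ+S_{h_i}Pz',\qquad c_i(t)=\operatorname{proj}_{\mathcal K_i(t,u_i(t))}c_{i-1}(t).$$

For z = z_x we have |u_i−u| ≤ C₁h_i^s and |∇u_i| ≲ h_i^{s−1}. We claim that in this case, for 1 ≤ i ≤ m ≤ I,

$$|\nabla c_m|\lesssim\Lambda,\qquad |\Psi_i(t,v,c_m(t))|\lesssim\Lambda h_i\quad\text{whenever }|v-u(t)|\le C_1h_i^s. \tag{4.6}$$

We argue by induction on m. Since 𝒦_{m−1} ⊂ 𝒦_m, the induction hypothesis gives |c_m−c_{m−1}| ≲ Λh_{m−1}. For m = 1 this bound is trivial. Hence the bounds on Ψ_i with i < m persist.

By (4.5) it follows that |DΨ_m(t,v,c)| ≲ Λh_m^{1−s} for |v−u| ≤ C₁h_m^s, both for c = c_{m−1} and for c = c_m. Since Ψ_m(t,u_m,c_m) = 0, integration in v gives the bound for i = m. Finally c_m = c_{m−1} − Ψ_m(t,u_m,c_{m−1}), so

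$$|\nabla c_m|\lesssim1+|\nabla c_{m-1}|+\Lambda h_m^{1-s}\,h_m^{s-1}\lesssim\Lambda .$$

This proves (4.6).

Put c = c_I and ū = u_I, and let c^j be the projection of c on C_j(t,ū). Starting from f^{k+1} = f^♭, let f^j be the projection of f^{j+1} on {f : (f,c^j) ∈ E_j(t,ū)}, for j = k,…,2. Put f = f².

For z = z_x, (4.6) gives |c−c^j| ≲ h̄^{ν′−js}. Since E_{j+1} ⊂ E_j, we have |f^j−f^{j+1}| ≲ h̄^{ν′−(j+1)s} for j < k. So (f,c) is within O(h̄^{ν′−js}) of E_j, and

$$|D^j(f\cdot F-G-c\cdot\Omega)(t,\bar u)|\lesssim\bar h^{\nu'-js},\qquad 2\le j\le k. \tag{4.7}$$

For every z, the weight f is a fixed smooth function of (t,u₁,…,u_I). It equals f^♭ when z = 0. Put f₀ = P(DG−DFᵀf), with the derivatives taken at ū, and

$$T_z(y)=\theta(\bar u)+\langle S_{2h}(f_0,f),\ y-y(\bar u)\rangle .$$

The resulting estimator uses only recorded frequencies.

The Hᵐ norm of (f₀,f) is O(h̄⁻ᵐ), so S_{2h} changes it negligibly. Conditions 1 and 2 of Lemma 2.3 follow from the same first order cancellation as in Section 3, now with M_z = 0.

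For condition 3 write u−ū = ∇w, where ‖∇w‖_∞ ≲ h̄^s and ‖w‖ ≲ h̄^{1+s}. Taylor's formula and (4.7) give

$$T_{z_x}(y)-\theta=\int c\cdot\Omega(\nabla w)\,dt+O(\bar h^{\nu'}).$$

By (4.1) and (4.6) the integral is O(Λh̄^{1+2s}) = O(h̄^{ν′}) = o(ε). This settles the first case for k ≥ 2.

In the remaining cases choose ν < ν′ < (k+1)s and use only ū = u° + S_{h̄}Pz′. If k = 1, take f = f^♭. If ν > 1+2s and V(s,ν) is finite, analyticity shows that the constant c of an admissible pair lies in C_k(t,u) for all u near u°(t). We take for f the projection of f^♭ on the fibre of E_k(t,ū) over c. Then the left side of (4.7) and ∫c·Ω(∇w) both vanish. ∎

### Proof of the lower bound

We need two constructions. The first is a visible field that is rough on prescribed scales. It gives an inequality of Landau–Kolmogorov type.

**Lemma 4.2.** *Let 𝔅 ⊂ (0,1] be finite and let η > 0 be small. For β ∈ 𝔅 let h_β be a power of 1/2 within a factor 2 of h^{(1−η)β}. For small h there is a gradient field ū with*

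$$|\bar u-u^\circ|_s\lesssim h^\eta,\qquad \|\nabla^i\bar u\|_\infty\lesssim h^{-(1-\eta)i},$$

*and with the following property. If Φ(t,u,c) is smooth and affine in c, then for all β ∈ 𝔅 and all smooth fields c,*

$$\|D\Phi(\cdot,\bar u,c)\|_1\lesssim h^{-\eta}h_\beta^{-s}\big\{\|\Phi(\cdot,\bar u,c)\|_1+h_\beta(1+\|c\|_1+\|\nabla c\|_1)\big\}. \tag{4.8}$$

*Proof.* Fix an integer d ≥ 1/s. Choose finitely many matrices v_i such that a polynomial of degree at most d is determined by its values at them. Let v° be a smooth periodic gradient that equals each v_i on some disc. Put

$$\bar u=u^\circ+h^\eta\sum_{\beta\in\mathfrak B}h_\beta^s\,v^\circ(t/h_\beta).$$

The two bounds on ū are immediate.

Fix β and put a = h^ηh_β^s. Let e range over h_β times a fixed dyadic grid of the unit square. If the grid is fine enough, then for every t and i some e satisfies v°((t+e)/h_β) = v_i.

Translation by e leaves the finer terms of ū unchanged, because e is a multiple of their periods. It changes u° and the coarser terms by o(a). Hence, for this e,

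$$\bar u(t+e)=\bar u(t)+a\{v_i-v^\circ(t/h_\beta)+o(1)\}.$$

Interpolation at the v_i is stable under bounded translations and small perturbations of the nodes. Applying it to the Taylor polynomial of v ↦ Φ(t,ū(t)+av,c(t)), we obtain

$$a\,|D\Phi(t,\bar u(t),c(t))|\lesssim\sum_e|\Phi(t,\bar u(t+e),c(t))|+a^{d+1}(1+|c(t)|).$$

Now replace t and c(t) in the sum by t+e and c(t+e). The cost is O(h_β(1+|c(t)|) + |c(t+e)−c(t)|). Since a^{d+1} ≤ h_β, integration gives (4.8). ∎

The second construction is an invisible oscillation with prescribed moments and currents. Let 𝓜_j be the space of symmetric j-tensors on ℝ^{p×2}; for j = 2 keep only those orthogonal to the minors. Let 𝓜 be the space of lists γ = (m₂,…,m_k,J), with m_j ∈ 𝓜_j and J = (J_{ab})_{a<b}, J_{ab} ∈ ℝ². We write av for the mean over a second periodic variable ϑ.

**Lemma 4.3.** *Let k ≥ 2, and let ℓ ≍ h^{1+η} be the inverse of an integer. There are γ° ∈ 𝓜 and ρ₀ > 0 with the following property for small h. Let γ(t) be any 𝓜-valued field with frequencies at most 4/h and ‖γ‖_∞ ≤ ρ₀. Then there is a smooth periodic w(t,ϑ), with av w = 0 and |∇_t^i∇_ϑ^m w| ≲ h⁻ⁱ, such that v = (∇_ϑ+ℓ∇_t)w satisfies*

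$$\Big((\operatorname{proj}_{\mathcal M_j}\operatorname{av}v^{\otimes j})_{2\le j\le k},\ (\operatorname{av}w_av_b^\perp)_{a<b}\Big)=\gamma^\circ+\gamma+O(\varepsilon^2)\quad\text{in }C^1. \tag{4.9}$$

*The bounds are uniform in γ.*

*Proof.* For ψ(ϑ) compactly supported in the unit square, let Γ(ψ) be the left side of (4.9) with w = ψ. We first show that these vectors span 𝓜.

Suppose that a linear functional annihilates them. Multiplying ψ by a constant separates the degrees. Replacing ψ by ρψ(·/ρ) multiplies the tensors by ρ² and the currents by ρ³, so it separates these too. The tensor parts of the functional vanish by Lemma 2.1 and density.

For the current part take only two non-zero components, with ψ_a = e·∇^⊥ψ_b for a vector e ≠ 0. Then e·J_{ab} > 0. So this part vanishes as well.

The derivative of Γ(qψ) at q = 1 is a fixed invertible linear image of Γ(ψ). We can therefore choose ψ_i for which these derivatives form a basis of 𝓜. After a common dilation and translations, their supports are disjoint. Subtracting their means does not change Γ. Thus Γ(q) := Γ(Σq_iψ_i) is a local diffeomorphism at q = (1,…,1). Let γ° be its value there.

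For w = Σq_i(t)ψ_i(ϑ), the left side of (4.9) is Γ(q) + Ξ(q,ℓ∇q), where Ξ is a polynomial and Ξ(q,0) = 0. We use the finite iteration of Källén (1978):

$$q^{(0)}=\Gamma^{-1}(\gamma^\circ+\gamma),\qquad q^{(m+1)}=\Gamma^{-1}\big(\gamma^\circ+\gamma-\Xi(q^{(m)},\ell\nabla q^{(m)})\big).$$

Bernstein's inequality, the chain rule and induction give

$$\|\nabla^iq^{(m)}\|_\infty\lesssim h^{-i},\qquad \|\nabla^i(q^{(m+1)}-q^{(m)})\|_\infty\lesssim(\ell/h)^{m+1}h^{-i}.$$

The residual at step m is Γ(q^{(m)}) − Γ(q^{(m+1)}). A fixed number of steps therefore gives (4.9). ∎

We now prove the lower bound. Pass to a sequence along which ε⁻²R converges to its lower limit. We may assume that this is finite, and we let V′ be any larger number. We shall produce an admissible pair of cost at most V′.

*An almost affine family.* Put

$$\lambda=\max(0,1+2s-\nu),\qquad \beta_{jl}=(1-s)^l\min(1,\nu-js+\lambda)\quad(2\le j\le k).$$

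For ν < 1+2s these are the previous β_{jl}. In both regimes (j,l) is active exactly when β_{jl} > λ.

Fix l₀. Apply Lemma 4.2 to the set of β_{jl} with (j,l) active and l ≤ l₀. With δ = h^ηℓ^s consider

$$u=\bar u+\delta\,v(t,t/\ell)+\varepsilon u'. \tag{4.10}$$

Here v comes from Lemma 4.3, and is omitted if k = 1. The field u′ is any gradient with frequencies at most 1/h and C¹ norm at most log(1/h). The middle term is the gradient of δℓw(t,t/ℓ). All these fields lie in the ball for small h.

Let Θ be G or a component of y. At (t,ū(t)) write

$$\tfrac12D^2\Theta[v,v]=c^\Theta\cdot\Omega(v)+e_2^\Theta\cdot v^{\otimes2},\quad e_2^\Theta\in\mathcal M_2,\qquad e_j^\Theta=D^j\Theta/j!\quad(j\ge3).$$

The term εu′ contributes εDΘu′ + o(ε). The non-zero ϑ-modes of Θ(t,ū+δv) contribute negligibly to frequencies at most 1/h, by repeated integration by parts. Also (4.1) gives av Ω_{ab}(v) = ℓ div av(w_av_b^⊥), and δ^{k+1} = o(ε).

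Hence, up to o(ε) in L², the frequencies at most 1/h of Θ(t,u) are those of a fixed field plus

$$\varepsilon\,D\Theta\,u'+\sum_{j=2}^k\delta^je_j^\Theta\cdot m_j+\delta^2\ell\;c^\Theta\cdot\operatorname{div}J. \tag{4.11}$$

This is linear in (γ,u′). Denote the resulting changes in the mean of the data and in θ by εẏ and εθ̇. The pairs (ẏ,θ̇) form a compact, convex, symmetric set in a finite dimensional space.

*Extraction of a weight.* This step follows the hardest one-dimensional subproblem argument of Donoho (1994). For a large fixed K and all small h in our sequence, every pair satisfies

$$\dot\theta\le\sqrt{V'}\,\|\dot y\|+K .$$

Otherwise, for infinitely many h, the set contains a segment τ(ẏ,1), |τ| ≤ K, with ‖ẏ‖² ≤ 1/V′. Lemma 2.2 then bounds the limit below by (1/V′+π²/K²)⁻¹, which is a contradiction for large K.

The minimax theorem now gives (f₀,f), with frequencies at most 1/h, such that

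$$\|f_0\|^2+\|f\|^2\le V',\qquad |\dot\theta-\langle(f_0,f),\dot y\rangle|\le K\quad\text{for all pairs.} \tag{4.12}$$

Let c and e_j be the coefficients in (4.11) for Θ = f(t)·F − G. They are bounded in L². By the derivative bounds on ū, their frequencies above 2/h are negligible in H¹.

The operator S_{h/2} is uniformly bounded on L^∞. So in (4.12) we may take for m_j a small fixed multiple of S_{h/2}(e_j/|e_j|). We may likewise take for J a multiple of S_{h/2}(∇c/|∇c|). This yields

$$\|e_j\|_1\lesssim\varepsilon\delta^{-j}\lesssim h^{\nu-js-C\eta},\qquad \|\nabla c\|_1\lesssim\frac{\varepsilon}{\delta^2\ell}\lesssim h^{\nu-1-2s-C\eta}. \tag{4.13}$$

Here and below the constants C in the exponents do not depend on η.

*Propagation of the constraints.* By (N1), |Φ_j(t,ū,c)| ≲ Σ_{i≤j}|e_i|. This gives the case l = 0 of

$$\|D^l\Phi_j(\cdot,\bar u,c)\|_1\lesssim h^{\beta_{jl}-\lambda-C\eta}. \tag{4.14}$$

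Apply (4.8) to D^lΦ_j with β = β_{jl}, and use (4.13). The exponent β_{jl} is replaced by (1−s)β_{jl} = β_{j,l+1}, with a larger C. So (4.14) holds for all active pairs with l ≤ l₀. For small η its right side tends to zero, and so does each ‖e_j‖₁.

Take a weak L² limit of (f₀,f,c). The constraints are affine in these fields, and ū → u° uniformly. The limit therefore satisfies (4.3) for l ≤ l₀. If ν > 1+2s, then c is constant by (4.13).

Next take u′ in (4.12) to be log(1/h) times a fixed small trigonometric gradient. In the limit this gives Pf₀ = P(DG−DFᵀf). So the cost (4.4) of the limit is at most V′.

A further weak limit as l₀ → ∞ gives an admissible pair of cost at most V′. ∎

## 5. Examples

**Example 5.1. The fixed gravimetric problem.**

Let Σ bound a smooth body in ℝ³, with outer normal n. Let the disturbing potential T be harmonic outside the body and vanish at infinity. Take x = ∂T/∂n, u = ∇T on Σ, and x° = 0. Then

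$$\sigma(t,\xi)=n-i\omega,\qquad \omega=\xi/|\xi|,\qquad U(t)=\mathbb R^3 .$$

A matrix H is a null form exactly when H[n,n] + H[ω,ω] = 0 for all unit tangents ω.

We observe the modulus of gravity, F = |γ(t)+u|, where the smooth reference gravity γ is nowhere tangent to Σ. The functional is θ = ⟨g,x⟩ with g smooth and non-zero; a harmonic coefficient is an example. The linearized problem is the oblique derivative problem. It is elliptic, and it has trivial kernel by Hopf's lemma.

For 1/2 < s < 1, Theorem 3.1 shows that the linearized variance is exactly the optimal variance of the non-linear problem.

On the other hand, D²F[n,n] + D²F[ω,ω] ≥ 1/|γ|. So (3.1) forces f = 0 and V₂ = ∞. For s < 1/2 no estimator has mean square error O(ε²) on the ball.

**Example 5.2. Two instruments that help only together.**

In the same setting let Σ be the unit sphere and γ = −n. Adjoin T to the components of u. Observe T, its tangential gradient, and the two fields

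$$F_1=\tfrac12|\gamma+\nabla T|^2,\qquad F_2=\tfrac12\big(n\cdot(\gamma+\nabla T)\big)^2 .$$

Let θ be an orthonormal harmonic coefficient of T of degree d. Both non-linear fields have linearization −∂T/∂n, which multiplies this coefficient by d+1.

For every k ≥ 2 the system (3.1) reduces to 2f₁+f₂ = 0. Hypotheses (R1) and (R2) hold, and

$$V_1^{-1}=1+d(d+1)+2(d+1)^2,\qquad V_k^{-1}=1+d(d+1)+\tfrac15(d+1)^2\quad(k\ge2).$$

If either non-linear field is removed, the last term of V_k⁻¹ disappears. Thus for s < 1/2, with 1/s not an integer, neither instrument alone improves the optimal variance. Together they keep exactly one tenth of their linearized information. Requiring the whole Hessian to vanish would discard this part too.

**Example 5.3. The thresholds ν_{jl} occur.**

Fix j ≥ 3 and l ≥ 1 with js < 1+2s. Put d = j+l−1, p = l+1, u° = 0 and a = 1+∂₁x₁. In the setting of Section 4 take

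$$F=\big((\Omega_{1,i+1}-a^{i+1})_{1\le i\le l},\ (a^i)_{l+2\le i\le d}\big),\qquad G=a^{d+1}.$$

We claim that, for ν ≥ 1, *the optimal variance is finite if ν < ν_{jl} is non-critical, and infinite if ν > ν_{jl}.*

The minors and (∂₁x₁)² are linearly independent. So in E_i the first l weights equal the corresponding coefficients c₁,…,c_l, and the other coefficients of c vanish.

What remains of G − f·F + c·Ω is a polynomial in a. Its second derivative has degree d−1 and a fixed leading coefficient. Its l lowest coefficients are non-zero multiples of c₁,…,c_l, and the others are free. At a point where a = a₀, membership of E_i means that this second derivative is divisible by (a−a₀)^{i−1}.

For a₀ ≠ 0, that factor is invertible modulo a^l. Hence, for i ≤ d, E_i has dimension d−i and C_i has dimension min(l,d−i). For i < j, C_i is the fixed space ℝ^l. The space C_j is a hyperplane

$$\sum_{i=1}^l\kappa_i\,c_i\,a_0^{\,i-d}=1,\qquad \kappa_i\ne0 .$$

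Distinct powers of a₀ > 0 have non-zero Wronskian. So C_{jm} has dimension l−1−m for m < l, and C_{jl} is empty.

Taylor's formula gives C_{i+m} ⊂ C_{im}. Comparing dimensions, C_{jm} = C_{j+m} for m < l. Formula (4.2) also gives ν_{i,m+1} ≤ ν_{i+1,m}, strictly for i ≥ 3.

It follows that for ν < ν_{jl} every active constraint with i ≥ j is implied by some constraint C_{jm}, m < l, whose exponent is no larger. Thus (N1) and (N2) hold, and the variance is finite.

For ν just above ν_{jl} we still have k ≤ d, so (N1) holds, but no pair is admissible. The proof of the lower bound in Theorem 4.1 did not use ν ≥ 1, so the variance is infinite there. For fixed ε a larger ν gives fewer data. This proves the claim.

The simplest case is j = 3, l = 1:

$$y=(\nabla x,\ \det\nabla x-a^2,\ a^3),\qquad \theta=\int a^4\,dt,\qquad \nu_{31}=4s-s^2 .$$

Take ν = 1. The critical values of s are countable, and the Hölder classes are nested. We conclude that, on small balls, *mean square error O(1/N) is attainable for s > 2−√3 and is not attainable for s < 2−√3.*

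For continuous measurements of the same fields, Theorem 3.1 gives the threshold 1/4. (To meet (R2), adjoin an observation of the mean of x, which is irrelevant to θ.) Pointwise conditions that ignore null forms would predict 1/3. The three answers are different.

## 6. Conclusions

For the equations considered here, the minimum norm principle (1.1) extends to the non-linear problem, with additional linear constraints on the weights. For continuous fields on a surface these constraints depend on the integer part of 1/s and on the null forms of the observation operator. This gives a necessary and sufficient condition, under (R1) and (R2), for the linearized variance to be the true optimum.

At finite resolution the constraints also depend on how the usable null forms move with the field. The relations ε = h^{ν_{jl}} and ε = h^{1+2s} then play the role of the Nyquist relation.

The results are local and asymptotic, and s is assumed known. We have not determined the variance at the critical exponents. We have not proved attainment where the rank or ellipticity hypotheses fail. Free boundary problems, and the photogrammetric equations in which one unknown is composed with another, are not of the form (2.1) and are not covered.
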